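# A Cube-Root Threshold for Karp's Concentration Bound on Probabilistic Recurrences with a Bounded Number of Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karp proved that the cost of a probabilistic recurrence exceeds $r$ times its mean with probability at most $e^{1-r}$, provided that the expected costs of the subproblems never add up to more than the expected cost of the problem. Wang, Sun, Fu, Huang, Goharshady and Chatterjee asked whether exponential supermartingales can relax this condition. We determine how far one can go without it when the mean has a polynomial bound.

Consider all recurrences with a fixed number $\ell\ge2$ of independent recursive calls, subproblem sizes summing to less than $n$, non-negative tolls, and expected cost at most $n^p$ at every size $n$. We show that the worst-case probability of a cost of at least $rn^p$ is $\Theta(e^{-r})$ for $p>1/3$, is $\Theta(r^{\gamma}e^{-r}/\sqrt{\ln r})$ for $p=1/3$, and is $\exp(-r+(c+o(1))r^{(1-3p)/(1-2p)})$ for $0<p<1/3$. The constants $\gamma,c>0$ are explicit. Thus Karp's bound survives up to a constant factor exactly when $p>1/3$. For each $p\le1/3$, the lower bound is attained, at infinitely many sizes, by one recurrence with unit tolls and mean exactly $n^p$ for $n\ge3$.

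## 1 Introduction

This paper finds the best concentration bounds that follow from a polynomial bound on the expected cost of a probabilistic recurrence with a fixed number of calls. We first describe the problem and what is known about it, and then list the results.

***Probabilistic recurrences.*** A randomized divide-and-conquer algorithm pays a toll $a(n)$ on an instance of size $n$ and then solves subproblems of random sizes $h_1(n),\dots,h_\ell(n)$. Its cost is modeled by the probabilistic recurrence relation (PRR)

$$\mathcal T(n)=a(n)+\sum_{i=1}^{\ell}\mathcal T(h_i(n)),\qquad \sum_{i=1}^{\ell}h_i(n)\le n-1. \tag{1}$$

***The basic problem.*** A bound $\mathbb E[\mathcal T(n)]\le f(n)$ is often easy to prove by induction. At a single size, it gives only Markov's bound $\Pr[\mathcal T(n)\ge rf(n)]\le1/r$. But the induction bounds the mean at all sizes, and we ask what tail bound this implies.

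***Previous results.*** Karp [7, Theorem 1.5] proved $\Pr[\mathcal T(n)\ge r\,\mathbb E[\mathcal T(n)]]\le e^{1-r}$ under the condition

$$\sum_i\mathbb E[\mathcal T(h_i)]\le\mathbb E[\mathcal T(n)]\quad\text{for every $n$ and every possible outcome }(h_1,\dots,h_\ell). \tag{K}$$

This condition suits costs that grow at least linearly. It fails for a mean of $n^p$ with $p<1$ as soon as an instance can be cut in half. The question of relaxing (K) goes back to [7, 4].

Tassarotti [12] replaced (K) by similar conditions on auxiliary functions. Wang et al. [13] derived bounds from exponential supermartingales, given $f$ and the distribution of the sizes, and asked whether their technique can relax (K). The follow-up work [11] gives a general bound when the change in expected total cost at each step is at most a constant times the expected toll. None of these results gives an exponential bound from the mean bound $n^p$ alone.

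***Our contributions.*** Fix $\ell\ge2$, and consider PRRs (1) with independent calls and $\mathbb E[\mathcal T(n)]\le n^p$ for all $n$.

1. For $p>1/3$, condition (K) can be dropped at the price of a constant factor: $\Pr[\mathcal T(n)\ge rn^p]\le Ce^{-r}$, where $C$ depends only on $p$ and $\ell$. This is optimal up to the value of $C$.
2. For $p\le1/3$, no such bound holds. We construct a counterexample with unit tolls whose mean is exactly $n^p$ for $n\ge3$.
3. The counterexample is extremal. At $p=1/3$ we match its tail up to a constant factor. For $p<1/3$ we match the correction to the exponent $-r$, including its leading constant.

For example, with two calls the worst-case tails are:

| Bound on the mean | Worst-case $\Pr[\mathcal T(n)\ge rn^p]$ as $r\to\infty$ |
|---|---|
| $n^p$ with $p>1/3$ | $\Theta(e^{-r})$ |
| $n^{1/3}$ | $\Theta(r^{2.775\ldots}\,e^{-r}/\sqrt{\ln r})$ |
| $n^{1/4}$ | $\exp(-r+(6.61\ldots+o(1))\sqrt r)$ |

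***Novelty.*** The threshold comes from very uneven splits. Here is the intuition, with cost measured in units of $n^p$. Suppose that a run still has to accumulate cost $t$. Splitting off a subproblem of mean $z$ uses a fraction $z^{1/p}$ of the instance. The subproblem raises the log-probability of reaching the target by order $z^2$, and the loss of size lowers it by order $tz^{1/p}$. The best $z$ gains order $t^{-p/(1-2p)}$ per unit of cost, which is integrable at infinity exactly when $p>1/3$. Our upper bounds show that no other way of splitting does better.

## 2 Preliminaries

We recall two standard tools and then state the problem and the main theorem.

### 2.1 Tools from Probability Theory

Let $Z_1,\dots,Z_J$ be independent, bounded, non-negative random variables with sum $S$.

***Berry–Esseen inequality*** [5, Section XVI.5]. Let $\Phi$ be the standard normal distribution function. If $v=\operatorname{Var}S>0$, then for an absolute constant $C$ and all $x$,

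$$\bigl|\Pr[S-\mathbb ES\le x\sqrt v]-\Phi(x)\bigr|\le Cv^{-3/2}\sum_j\mathbb E|Z_j-\mathbb EZ_j|^3 .$$

***Exponential tilting.*** For $0<s\le1$, let $Q$ be the measure with density $e^{sS}/\mathbb Ee^{sS}$. Under $Q$ the $Z_j$ remain independent, and the law of $Z_j$ is reweighted by $e^{sZ_j}/\mathbb Ee^{sZ_j}$. Moreover,

$$\Pr[S\ge x]=\mathbb E[e^{sS}]\cdot\mathbb E_Q[e^{-sS}\mathbf 1_{S\ge x}],\qquad \mathbb E_Q|Z_j-\mathbb E_QZ_j|^3\le8\,\mathbb E[Z_j^3e^{Z_j}]. \tag{2}$$

### 2.2 Recurrences and Worst-Case Tails

***PRRs.*** We use the model of [13]. We set $\mathcal T(0)=\mathcal T(1)=0$ and use (1) for $n\ge2$. The toll $a(n)\ge0$ is deterministic. The $h_i(n)$ are non-negative integers with an arbitrary joint law. Given the sizes, the recursive calls are independent. A call of size $0$ stands for no call. Each $\mathcal T(n)$ is a bounded random variable.

***Problem statement.*** Call a PRR *$p$-bounded* if $\mathbb E[\mathcal T(n)]\le n^p$ for all $n$. For fixed $\ell\ge2$, we study

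$$W_p(r):=\sup\{\Pr[\mathcal T(n)\ge rn^p]\;:\;n\ge1,\ \mathcal T\text{ a $p$-bounded PRR with $\ell$ calls}\}.$$

This quantity also controls other bounds on the mean.

**Lemma 2.1.** *Suppose that $\mathbb E[\mathcal T(n)]\le f(n)$ for $n\ge2$, where $f(n)/n^p$ is positive and non-decreasing. Then $\Pr[\mathcal T(n^*)\ge rf(n^*)]\le W_p(r)$ for every $n^*\ge2$. In particular, $W_p(r)$ is non-increasing in $p$.*

*Proof.* Multiply all tolls by $(n^*)^p/f(n^*)$, and remove all tolls and calls at sizes above $n^*$. The resulting PRR is $p$-bounded. ∎

**Example 2.2.** Let $a(n)=1$. With probability $3/4$ make two calls of size $\lfloor(n-1)/2\rfloor$, and otherwise stop. Condition (K) fails once the mean exceeds $4$. Induction gives $\mathbb E[\mathcal T(n)]+2\le2n^p$ for $n\ge1$, with $p=\log_2(3/2)>1/3$. So Lemma 2.1 applies with $f(n)=2n^p$.

Throughout, we write

$$q:=\frac1p,\qquad k:=\ell-1,\qquad \sigma:=\frac{\ell-1}{2(\ell^p-1)},\qquad \rho:=\sigma+\frac{k-1}2 .$$

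Implied constants may depend on $p$ and $\ell$, but never on the PRR or on $n$.

**Theorem 2.3 (Main theorem).** *Fix $\ell\ge2$ and $p>0$, and let $r\to\infty$.*

1. *If $p>1/3$, then $W_p(r)=\Theta(e^{-r})$.*
2. *If $p=1/3$, then $W_p(r)=\Theta(r^\gamma e^{-r}/\sqrt{\ln r})$, where $\gamma:=3\rho^2/4$.*
3. *If $p<1/3$, then $W_p(r)=\exp\bigl(-r+(c+o(1))\,r^{(1-3p)/(1-2p)}\bigr)$, where*
$$c:=\frac{(1-2p)^2}{1-3p}\Bigl(\frac{\rho}{1-p}\Bigr)^{(1-p)/(1-2p)}.$$

Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds.

## 3 The General Method

In this section $0<p<1/2$, so that $q>2$ and $\sigma>1$. All PRRs are $p$-bounded. The trade-off from the introduction is measured, for $t>0$, by

$$g(t):=\max_{z\ge0}\,(\rho z-ptz^{q-1})=(1-2p)\Bigl(\frac{\rho}{1-p}\Bigr)^{\frac{1-p}{1-2p}}\,t^{-\frac1{q-2}} .$$

The maximizer $z$ satisfies

$$t=\frac{\rho}{1-p}\,z^{2-q},\qquad g(t)=\omega z,\qquad\text{where }\omega:=\rho\,\frac{q-2}{q-1}. \tag{3}$$

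Define $A$ by $g(t)=(A/t)^{1/(q-2)}$. If $q=3$, then $A=\gamma$. If $q>3$, then

$$c\,r^{(1-3p)/(1-2p)}=\frac{q-2}{q-3}\,r\,g(r). \tag{4}$$

### 3.1 Splits and Second Moments

***Normalization.*** Fix $n$ and put $X:=\mathcal T(n)/n^p$, $\mu:=\mathbb EX$, $a:=a(n)/n^p$ and $R:=X-a$. Then $0\le a\le\mu\le1$. All inductions on $n$ start from $n=1$, where $X=0$.

***Splits.*** A *split* is a fixed tuple of sizes $h_1\ge\dots\ge h_\ell$ with sum at most $n$. Let $X_i:=\mathcal T(h_i)/n^p$ be the independent normalized costs of its calls. Put $u_i:=(h_i/n)^p$ and $\mu_i:=\mathbb EX_i$. Then $\mu_i\le u_i$ and $\sum_iu_i^q\le1$.

We collect all calls except the largest:

$$Y:=\sum_{i\ge2}X_i,\qquad \nu:=\mathbb EY,\qquad \xi:=\sum_{i\ge2}u_i^q,\qquad z:=(\xi/\nu)^{1/(q-1)} .$$

If $\nu=0$ we put $z:=0$. The estimates on $Y$ below are then trivial, so their proofs assume $\nu>0$. By concavity,

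$$u_1\le(1-\xi)^p\le1-p\xi\le\frac1{1+p\xi}. \tag{5}$$

Conditioned on the first split, $R$ equals $X_1+Y$. The average of $\mu_1+\nu$ over this split is $\mu-a$.

**Lemma 3.1.** *The following hold.*

* *(a) Every split satisfies $\sigma\sum_i\mu_iu_i+\sum_{i<j}\mu_i\mu_j\le\sigma\sum_i\mu_i$.*
* *(b) $\mathbb EX^2\le2\sigma\mu$.*
* *(c) Every split with $\nu>0$ satisfies $\mathbb EY^2\le2\rho\nu\min(z,1)$, $\ \nu\le kz$, and $u_2\le k\min(z,1)$.*

*Proof.* (a) We prove the inequality for all reals $0\le\mu_i\le u_i$ with $\sum u_i^q\le1$. Both sides are affine in each $\mu_i$, so we may assume $\mu_i\in\{0,u_i\}$. After replacing $u_i$ by $0$ whenever $\mu_i=0$, we have $\mu_i=u_i$ for all $i$. The left side is now homogeneous of degree two and the right side of degree one, so we may assume $\sum u_i^q=1$.

Then $S:=\sum u_i$ lies in $[1,\ell^{1-p}]$. Jensen's inequality with weights $u_i/S$ gives $\sum u_i^2/S\le S^{-1/(q-1)}$. The left side, divided by $S$, is therefore at most

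$$(\sigma-\tfrac12)\,S^{-1/(q-1)}+S/2 .$$

This expression is convex in $S$. At $S=1$ it equals $\sigma$. At $S=\ell^{1-p}$ it equals $(\sigma+\frac{\ell-1}2)\ell^{-p}=\sigma$. This proves (a).

(b) By induction on $n$, we have $\mathbb EX_i^2\le2\sigma\mu_iu_i$. By (a), $\mathbb E(\sum X_i)^2\le2\sigma\sum\mu_i$ for every split, and so $\mathbb ER^2\le2\sigma(\mu-a)$. Hence $\mathbb EX^2\le2a\mu+2\sigma(\mu-a)\le2\sigma\mu$.

(c) Here all sums range over indices at least $2$. Since $\sum\mu_iu_i^{q-1}\le\xi$, Jensen's inequality with weights $\mu_i/\nu$ gives $\sum\mu_iu_i\le\nu z$. Also $\sum\mu_iu_i\le\nu$. By (b),

$$\mathbb EY^2\le2\sigma\sum\mu_iu_i+(k-1)\sum\mu_i^2\le2\rho\sum\mu_iu_i .$$

Next, $\nu^2\le k\sum\mu_i^2\le k\nu z$. Finally, $u_2^q\le\xi=\nu z^{q-1}\le kz^q$ and $u_2\le1$. ∎

### 3.2 Exponential Moments

For $s>0$, let $M(s)\in[1,\infty]$ be the least number such that

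$$\mathbb Ee^{sX}\le1+s\mu M(s)$$

for all $p$-bounded PRRs and all $n$. The function $M$ is non-decreasing. Rescaling gives $\mathbb Ee^{sX_i}\le1+s\mu_iM(su_i)$ whenever $u_i>0$.

**Lemma 3.2.** *(a) Let $0<s<1$ and $w\ge1/(1-s)$. If $\mathbb Ee^{s(X_1+Y)}\le1+sw(\mu_1+\nu)$ for every possible first split, then $\mathbb Ee^{sX}\le1+sw\mu$.*

*(b) There is $s_0>0$ with $M(s_0)<\infty$.*

*Proof.* (a) Averaging over the split gives $\mathbb Ee^{sX}\le e^{sa}(1+sw(\mu-a))$. On $a\in[0,\mu]$, the logarithmic derivative of the right side is at most $s-sw/(1+sw)\le0$. So the right side is largest at $a=0$.

(b) We prove $\mathbb Ee^{sX}\le1+s(1+2\sigma s)\mu$ for all $s\le s_0$, by induction on $n$. Put $e_i:=s\mu_i(1+2\sigma su_i)$. If $s_0\le1/2$ is small enough in terms of $p$ and $\ell$, then

$$\prod_i(1+e_i)\le1+\sum_ie_i+(1+\max_ie_i)^\ell\sum_{i<j}e_ie_j\le1+\sum_ie_i+2s^2\sum_{i<j}\mu_i\mu_j .$$

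By Lemma 3.1(a), this is at most $1+s(1+2\sigma s)\sum\mu_i$. Part (a) applies because $1+2\sigma s\ge1/(1-s)$. ∎

The next lemma is the key estimate for a single split. Let $\theta:=2^{-p}(1+p/2)$. The function $x^p(1+p(1-x))$ is strictly increasing on $[0,1]$, with values $\theta$ at $1/2$ and $1$ at $1$. Hence $\theta<1$. Taking $x=u_2^q\le1/2$ and using $\xi\le1-x$, we get

$$(1+p\xi)\,u_2\le\theta,\qquad (1+p/2)\,u_2\le\theta. \tag{6}$$

**Lemma 3.3.** *Let $\bar s\in(0,1]$ satisfy $M(\theta\bar s)<\infty$. There is $K=K(p,\ell,\bar s)\ge1$ such that every split satisfies:*

* *(a) $\mathbb Ee^{\beta Y}\le1+K\beta\nu$ whenever $\beta>0$ and $\beta u_2\le\theta\bar s$. This includes all $0<\beta\le(1+p/2)\bar s$.*
* *(b) For $0<s\le\bar s$ and $t>0$,*
$$\mathbb Ee^{s(1+p\xi)Y}\le1+\nu\bigl(s+g(t)+Kg(t)^2\bigr)+pt\xi .$$

*Proof.* (a) For $i\ge2$ we have $\mathbb Ee^{\beta X_i}\le1+\beta\mu_iM(\theta\bar s)$ and $\beta\mu_i\le1$. Multiply these $k$ bounds. The last assertion follows from (6).

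(b) Put $b:=1+p\xi$ and $\beta:=\theta\bar s/u_2$. By (6), $sb\le\beta$. The power series $\varphi(y):=e^y-1-y-y^2/2$ has non-negative coefficients and starts in degree three. So (a) gives

$$\mathbb E\varphi(sbY)\le(sb/\beta)^3\,\mathbb E[e^{\beta Y}-1]=O(\nu u_2^2).$$

Also $b-1\le\xi\le ku_2^2$. With Lemma 3.1(c) we obtain, for a constant $K_0$,

$$\mathbb Ee^{sbY}\le1+s\nu+\tfrac12\mathbb EY^2+O(\nu u_2^2)\le1+\nu\bigl(s+\rho z+K_0\min(z,1)^2\bigr).$$

Since $\xi=\nu z^{q-1}$, it remains to show that

$$\rho z+K_0\min(z,1)^2-ptz^{q-1}\le g(t)+Kg(t)^2 .$$

If $ptz^{q-2}\ge\rho+K_0$, the left side is at most $0$. Otherwise $z=O(g(t))$, and the inequality follows from the definition of $g$. ∎

This reduces bounds on $M$ to a differential inequality in one variable.

**Proposition 3.4.** *Let $\bar s$ and $K$ be as in Lemma 3.3, and let $s_1\in(0,\bar s)$ satisfy $M(s_1)<\infty$. Let $D$ be positive, convex and differentiable on $[0,\bar s)$, with $D'<0$. Put $t(s):=-sD'(s)/D(s)$. If*

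$$g(t(s))+Kg(t(s))^2+D(s)\le1-s\qquad(s_1<s<\bar s), \tag{7}$$

*then $M(s)D(s)$ is bounded on $(0,\bar s)$.*

*Proof.* Multiplying $D$ by a small constant does not change $t(s)$. We may therefore assume that $D(0)M(s_1)\le1$ and that (7) holds with $KD(s)$ in place of $D(s)$.

We prove $\mathbb Ee^{sX}\le1+s\mu/D(s)$ for all $s\in(0,\bar s)$, by induction on $n$. For $s\le s_1$ it follows from $D(0)M(s_1)\le1$. Let $s>s_1$, put $t:=t(s)$ and $w:=1/D(s)$, and fix the first split.

By (5) and convexity, $D(su_1)\ge D(s)(1+pt\xi)$. So the induction hypothesis gives

$$\mathbb Ee^{sX_1}\le1+\frac{sw\mu_1}{1+pt\xi}.$$

By Lemma 3.3(b) and (7), which also gives $K/w\le1$,

$$\mathbb Ee^{sY}\le1+\nu(1-K/w)+pt\xi\le(1+pt\xi)\bigl(1+\nu(1-K/w)\bigr).$$

Using Lemma 3.3(a) and $\mu_1\le1$, we conclude that

$$\begin{aligned}\mathbb Ee^{s(X_1+Y)}&\le\mathbb Ee^{sY}+sw\mu_1\bigl(1+\nu(1-K/w)\bigr)\\&\le1+Ks\nu+sw\mu_1+sw\nu-Ks\nu\\&=1+sw(\mu_1+\nu).\end{aligned}$$

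Since (7) gives $w\ge1/(1-s)$, Lemma 3.2(a) completes the induction. ∎

**Theorem 3.5.** *For $0<p<1/2$, we have $M(s)<\infty$ for every $s\in(0,1)$.*

*Proof.* Suppose $M(s_1)<\infty$, and take any $\bar s$ with $s_1<\bar s<\min(1,s_1/\theta)$. Then $M(\theta\bar s)<\infty$. For large $L$, the function $D(s)=e^{-Ls}$ satisfies (7), because $t(s)\ge Ls_1$ and $1-s\ge1-\bar s$. Thus $M$ is finite below $\min(1,s_1/\theta)$. Start from Lemma 3.2(b) and iterate, using $\theta<1$. ∎

From now on we use Lemma 3.3 with $\bar s=1$, and $K$ denotes the resulting constant. We record one consequence. Let $\beta=\theta/u_2$, which is at least $1+p/2$ by (6). Then $y^3e^y=O(\beta^{-3}(e^{\beta y}-1))$ uniformly for $y\ge0$. Lemma 3.3(a) therefore gives

$$\mathbb E[Y^3e^Y]=O(\nu u_2^2). \tag{8}$$

**Remark 1 (Comparison with [13]).** The induction in Proposition 3.4 is the exponential supermartingale argument of [13]. In place of their bound $\alpha^{f(n)}$, we use one that is affine in the true mean, so it can be averaged over an unknown law of the sizes. Exponential moments alone do not give the sharp tail. For an exponential variable of mean $1$, they give $re^{1-r}$ in place of $e^{-r}$. Sections 4.1 and 4.3 remove losses of this kind.

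## 4 Concentration Bounds for Probabilistic Recurrences

We treat $p>1/3$ first, then $p<1/3$, and finally the threshold itself.

### 4.1 Above the Threshold

Here the induction is on $\mathbb E(X-t)_+$, where $x_+:=\max(x,0)$.

**Theorem 4.1.** *If $p>1/3$, then $W_p(r)=O(e^{-r})$.*

*Proof.* By Lemma 2.1 we may assume $p<1/2$. Define

$$\lambda(t):=\max\{\tfrac12,\,1-2g(t/2)\},\qquad H(t):=\int_0^t\lambda(x)\,dx .$$

The function $H$ is convex, with slope in $[1/2,1]$. Since $q<3$, the function $g$ is integrable at infinity, so $t-H(t)$ is bounded. This is the only use of $p>1/3$.

Choose $t_0$ so that for all $t\ge t_0$, the number $\eta:=g(t/2)$ satisfies

$$\eta\le\tfrac14,\qquad K\eta\le\tfrac12,\qquad Ke^{-pt/2}\le\eta/2 .$$

With $C:=e^{t_0+1}$, we prove by induction on $n$ that

$$\mathbb E(X-t)_+\le C\mu e^{-H(t)}\qquad(t\ge0). \tag{9}$$

For $t\le t_0+1$ this follows from $\mathbb E(X-t)_+\le\mu$.

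Fix $t\ge t_0$ and the first split, where we may assume $u_1>0$. Write $\lambda=\lambda(t)=1-2\eta$ and $b=1+p\xi$. We use the identity

$$(X_1+Y-t)_+=\bigl(X_1-(t-Y)_+\bigr)_++(Y-t)_+ . \tag{10}$$

*The first term.* Put $x:=(t-Y)_+/u_1$. By (5), $x\ge b(t-Y)$. Convexity gives

$$H(x)\ge H(t)+\lambda(x-t)\ge H(t)+\lambda pt\xi-\lambda bY .$$

Apply the induction hypothesis to $X_1/u_1$, conditionally on $Y$. The first term of (10) then has mean at most

$$C\mu_1\,\mathbb Ee^{-H(x)}\le C\mu_1e^{-H(t)}\,e^{-\lambda pt\xi}\,\mathbb Ee^{\lambda bY}.$$

Lemma 3.3(b), with $s=\lambda$ and with $t/2$ in place of $t$, gives

$$\mathbb Ee^{\lambda bY}\le1+\nu(1-\eta/2)+pt\xi/2\le\bigl(1+\nu(1-\eta/2)\bigr)e^{\lambda pt\xi}.$$

As $\mu_1\le1$, the first term has mean at most $Ce^{-H(t)}(\mu_1+\nu-\nu\eta/2)$.

*The second term.* Let $\beta=1+p/2$. For $y\ge0$ we have $(y-t)_+\le e^{-\beta t}(e^{\beta y}-1)/\beta$. Lemma 3.3(a) gives

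$$\mathbb E(Y-t)_+\le K\nu e^{-\beta t}\le e^{-t}\,\nu\eta/2\le Ce^{-H(t)}\,\nu\eta/2 .$$

*The toll.* Add the two bounds and average over the split. This gives $\mathbb E(R-t)_+\le C(\mu-a)e^{-H(t)}$ for $t\ge t_0$. For $t\ge t_0+1$, it follows that

$$\mathbb E(X-t)_+\le C(\mu-a)e^{-H(t-a)}\le C\mu(1-a)e^ae^{-H(t)}\le C\mu e^{-H(t)} .$$

This proves (9). Finally, $\Pr[X\ge r]\le\mathbb E(X-(r-1))_+=O(e^{-r})$. ∎

### 4.2 Below the Threshold

**Lemma 4.2.** *Let $\varepsilon\downarrow0$. If $q=3$, then $M(1-\varepsilon)=O(\varepsilon^{-\gamma})$. If $q>3$, then $\ln M(1-\varepsilon)\le(1+o(1))A\varepsilon^{3-q}/(q-3)$.*

*Proof.* If $q=3$, then $\rho\ge\sigma=(1+\ell^{1/3}+\ell^{2/3})/2>1.9$, so $A=\gamma>2$. For $q\ge3$, define

$$B:=1+(q-2)(K+1),\qquad \tau(\varepsilon):=A\varepsilon^{2-q}(1+B\varepsilon),\qquad D(1-\varepsilon):=\exp\Bigl(-\int_\varepsilon^1\tau(x)\,dx\Bigr).$$

Then $D'/D=-\tau$ and $D''/D=\tau^2+\tau'$. The latter is positive for small $\varepsilon$: for $q>3$ the term $\tau^2$ dominates, and for $q=3$ we have $A^2>A$. Also $D(1-\varepsilon)=o(\varepsilon^2)$, where for $q=3$ we use $A>2$.

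At $s=1-\varepsilon$ we have $t(s)=(1-\varepsilon)\tau(\varepsilon)$, and hence

$$g(t(s))=\varepsilon\bigl((1-\varepsilon)(1+B\varepsilon)\bigr)^{-1/(q-2)}=\varepsilon-(K+1)\varepsilon^2+O(\varepsilon^3).$$

The left side of (7) is thus $\varepsilon-\varepsilon^2+o(\varepsilon^2)$.

So on some interval $[s_1,1)$, the function $D$ is convex and satisfies (7). On $[0,s_1]$, replace $D$ by its tangent at $s_1$. Proposition 3.4 and Theorem 3.5 give $M=O(1/D)$, and integrating $\tau$ finishes the proof. ∎

**Theorem 4.3.** *If $p<1/3$, then $\ln W_p(r)\le-r+(c+o(1))r^{(1-3p)/(1-2p)}$.*

*Proof.* Take $\varepsilon=g(r)$, so that $A\varepsilon^{3-q}=rg(r)$. Markov's inequality gives $\Pr[X\ge r]\le e^{-r+rg(r)}(1+M(1-\varepsilon))$. Apply Lemma 4.2 and (4). ∎

### 4.3 At the Threshold

For $p=1/3$, Markov's inequality and Lemma 4.2 give $O(r^\gamma e^{-r})$. We gain a further factor $\sqrt{\ln r}$ by showing that runs close to this bound must accumulate variance at least of order $\ln r$.

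**Theorem 4.4.** *If $p=1/3$, then $W_p(r)=O(r^\gamma e^{-r}/\sqrt{\ln r})$.*

*Proof.* Since $\rho-k/2=\sigma-1/2>0$ and $\gamma>2$, we can fix $\rho'\in(k/2,\rho)$ with $\gamma':=3\rho'^2/4>2$. Call a split *noisy* if $\mathbb EY^2>2\rho'\nu z$. Changing the normalizing size $n$ multiplies $Y$, $\nu$ and $z$ by a common factor, so it does not affect this property.

Starting from $n$, repeatedly follow the largest call. Let $\mathcal H$ be the sequence of splits on this path. Write $Y_j,\nu_j,z_j$ for the quantities of its $j$-th split, all normalized by the initial size $n$. Given $\mathcal H$, the variable $X$ is a constant plus the sum of the independent variables $Y_j$. Put

$$V:=\sum_{j\text{ noisy}}\nu_jz_j,\qquad s:=1-1/r .$$

*Step 1: removing the noise.* For a split, let $\tilde Y:=\nu$ if it is noisy, and $\tilde Y:=Y$ otherwise. Let $\tilde X$ be obtained from $X$ by making this replacement all along the path. Given the first split, $\tilde X=a+\tilde X_1+\tilde Y$, where $\tilde X_1$ is the modified cost of the largest call.

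The replacement preserves means. By Jensen's inequality, it increases neither second moments nor exponential moments. Moreover, every split now satisfies $\mathbb E\tilde Y^2\le2\rho'\nu z$, because $\nu^2\le k\nu z$.

Hence the proof of Lemma 3.3(b) applies to $\tilde Y$, with $\rho'$ in place of $\rho$ in the definition of $g$. The induction of Proposition 3.4 then applies to $\tilde X$, with the range $s\le s_1$ covered by $\mathbb Ee^{s\tilde X}\le\mathbb Ee^{sX}$. The computation in Lemma 4.2 applies with $A=\gamma'>2$. We obtain

$$\mathbb Ee^{sX}=O(r^\gamma),\qquad \mathbb Ee^{s\tilde X}=O(r^{\gamma'}). \tag{11}$$

*Step 2: small $V$.* By (8) and Lemma 3.1(c), both $\mathbb EY_j^2$ and $\mathbb E[Y_j^3e^{Y_j}]$ are $O(\nu_jz_j)$. So $\mathbb Ee^{sY_j}\le\exp(s\nu_j+K_1\nu_jz_j)$ for a constant $K_1>0$, and

$$\mathbb E[e^{sX}\mid\mathcal H]\le e^{K_1V}\,\mathbb E[e^{s\tilde X}\mid\mathcal H].$$

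Put $\delta:=(\gamma-\gamma')/(2K_1)$. Markov's inequality and (11) give

$$\Pr[X\ge r,\ V\le\delta\ln r]=O\bigl(r^{(\gamma+\gamma')/2}e^{-r}\bigr).$$

*Step 3: large $V$.* Fix $\mathcal H$ with $V>\delta\ln r$, and let $Q$ be the conditional law tilted by $e^{sX}$. We have $e^{sY_j}\ge1$, and $\mathbb Ee^{sY_j}\le1+Kk$ by Lemma 3.3(a). So for noisy $j$,

$$\operatorname{Var}_QY_j\ge\frac{\operatorname{Var}Y_j}{1+Kk}\ge\frac{(2\rho'-k)\,\nu_jz_j}{1+Kk}.$$

By (2), the third absolute central moment of $Y_j$ under $Q$ is $O(\nu_jz_j)$. The Berry–Esseen inequality shows that the sum of the noisy $Y_j$ lies in any given unit interval with $Q$-probability $O(V^{-1/2})$. By independence, the same holds for $X$.

Summing over the intervals $[r+i,r+i+1)$, $i\ge0$, in (2) gives

$$\Pr[X\ge r\mid\mathcal H]=O\bigl(e^{-sr}V^{-1/2}\bigr)\cdot\mathbb E[e^{sX}\mid\mathcal H].$$

By (11), such paths contribute $O(r^\gamma e^{-r}/\sqrt{\ln r})$ in total. The contribution from Step 2 is of smaller order. ∎

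## 5 Matching Lower Bounds

### 5.1 A Single Chain

**Proposition 5.1.** *For all $p,r>0$, we have $W_p(r)\ge e^{-r}$.*

*Proof.* Fix an integer $b\ge2$, let $L:=\lceil rb\rceil+1$, and take $n$ large. Each of the sizes $n-L+1,\dots,n$ pays $(n-L)^p/b$ and calls the next smaller size with probability $1-1/b$. All other sizes pay nothing and stop. Every mean is at most $(n-L)^p$, so the PRR is $p$-bounded.

With probability $(1-1/b)^{L-1}$, all $L$ tolls are paid. For large $n$, their sum is at least $rn^p$. Now let $b\to\infty$. ∎

Together with Theorem 4.1, this proves part 1 of Theorem 2.3.

### 5.2 The Extremal Recurrence

Let $p\le1/3$, so that $q\ge3$. Most sizes will use balanced splits, which asymptotically maximize the second moment. A sparse set of sizes will form long paths that split off small subproblems.

***Step 1. Fixing the mean.*** Let $a(n)=1$ for all $n\ge2$. Put $m(0)=m(1)=0$, $m(2)=1$, and $m(n)=n^p$ for $n\ge3$.

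A *rule* for a size $n\ge3$ is a tuple $(h_1,\dots,h_\ell)$ with $\sum h_i\le n-1$ and $\sum m(h_i)\ge n^p-1$. The PRR makes these calls with probability $(n^p-1)/\sum m(h_i)$, and otherwise stops. For any choice of rules, induction gives $\mathbb E[\mathcal T(n)]=m(n)$.

***Step 2. Default rules.*** The tuple with all entries equal to $h:=\lfloor(n-1)/\ell\rfloor$ is a rule for all large $n$, because $\ell^{1-p}>1$. We use it by default. The finitely many remaining sizes use the rule $(n-1,0,\dots,0)$.

**Lemma 5.2.** *If all but finitely many sizes use the default rule, then $v(n):=\mathbb E[\mathcal T(n)^2]/n^{2p}$ tends to $2\sigma$.*

*Proof.* Lemma 3.1(b) gives $v(n)\le2\sigma$. For large $n$, discarding the toll gives

$$\mathbb E[\mathcal T(n)^2]\ge(n^p-1)\,h^p\,(v(h)+\ell-1).$$

Hence $\liminf v\ge\ell^{-p}(\liminf v+\ell-1)$, that is, $\liminf v\ge2\sigma$. ∎

***Step 3. The shape of a path.*** For $j\ge1$, define

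$$z_j:=\Bigl(\frac{\omega}{(1-p)kj}\Bigr)^{1/(q-1)},\qquad y_j:=1-k\sum_{i>j}z_i^q .$$

Comparison with an integral gives

$$1-y_j=(q-1)kjz_j^q+O(z_j^q)=q\omega z_j+O(z_j^q).$$

Therefore

$$y_j^p=1-\omega z_j+O(z_j^2). \tag{12}$$

Fix $j_0$ with $y_{j_0}>1/2$ and $z_{j_0}<1/2$.

***Step 4. Inserting the paths.*** We proceed in stages $I=j_0+1,j_0+2,\dots$. At stage $I$, for a large integer $N$, put

$$n_{j_0}:=\lfloor Ny_{j_0}\rfloor,\qquad d_j:=\lfloor Nz_j^q\rfloor,\qquad n_j:=n_{j-1}+kd_j+1\qquad(j_0<j\le I).$$

As $N\to\infty$, we have $n_j/N\to y_j\in(1/2,1)$ and $d_j/N\to z_j^q<1/2$. By Lemma 5.2, we can choose $N$ so that the following hold for all indices of this stage:

* $3\le d_j<n_{j_0}$ and $n_I\le N$, and $n_{j_0}$ exceeds every size used at earlier stages;
* $\zeta_j:=(n_j/N)^p$ is within $z_j^q$ of $y_j^p$, and $(d_j/N)^p$ is within $z_j^q$ of $z_j$;
* $N^{-p}\le z_j^q$ and $|v(d_j)-2\sigma|\le z_j$.

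For $j_0<j\le I$, give size $n_j$ the rule $(n_{j-1},d_j,\dots,d_j)$. This is a rule because $x^p$ is subadditive.

These changes do not affect the laws of the $\mathcal T(d_j)$. Later stages change only larger sizes, so they do not affect the laws of the $\mathcal T(n_j)$. All the stages together define one PRR.

### 5.3 Its Tail

**Theorem 5.3.** *Fix $\ell\ge2$ and $0<p\le1/3$. The PRR of Section 5.2 has unit tolls and mean $n^p$ for all $n\ge3$. For every sufficiently large $r$, there are infinitely many $n$ with*

$$\Pr[\mathcal T(n)\ge rn^p]\ \ge\ \begin{cases}\Omega\bigl(r^\gamma e^{-r}/\sqrt{\ln r}\bigr)&\text{if }p=1/3,\\[2pt] \exp\bigl(-r+(c-o(1))\,r^{(1-3p)/(1-2p)}\bigr)&\text{if }p<1/3.\end{cases}$$

*The asymptotic notation refers to $r\to\infty$ and is uniform over these $n$.*

*Proof.* Fix a stage $I$ and an index $J\in(j_0,I]$. All estimates below are uniform in the stage, and limits are taken as $J\to\infty$. Sums and products range over $j_0<j\le J$.

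Let $\pi_j$ be the probability that size $n_j$ makes its calls. Let $Y_j$ be the total cost of its $k$ calls of size $d_j$, divided by $N^p$. A run from $n_J$ reaches $n_{j_0}$ with probability $\prod\pi_j$. Given this event, the $Y_j$ are independent, and $\mathcal T(n_J)\ge N^pS$, where $S:=\sum Y_j$.

*One step.* The choice of $N$ and (12) give

$$\frac1{\pi_j}\le\frac{\zeta_j+kz_j+O(z_j^3)}{\zeta_j-N^{-p}}=1+kz_j+k\omega z_j^2+O(z_j^3).$$

Since $2k\sigma+k(k-1)=2k\rho$, we also have

$$\mathbb EY_j=kz_j+O(z_j^3),\qquad \mathbb EY_j^2=2k\rho z_j^2+O(z_j^3),\qquad \mathbb E[Y_j^3e^{Y_j}]=O(z_j^3). \tag{13}$$

The last estimate is (8) with normalizing size $N$. It follows that $\mathbb Ee^{Y_j}=1+kz_j+k\rho z_j^2+O(z_j^3)$. As $\rho-\omega=\rho/(q-1)$, we get

$$\ln\bigl(\pi_j\,\mathbb Ee^{Y_j}\bigr)\ge\frac{k\rho}{q-1}\,z_j^2-O(z_j^3). \tag{14}$$

*Tilting.* Let $Q$ be the law of the $Y_j$ tilted by $e^S$. By (13) and (2),

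$$\mathbb E_QY_j=kz_j+O(z_j^2),\qquad \operatorname{Var}_QY_j=k(2\sigma-1)z_j^2+O(z_j^3),$$

and the third absolute central moment of $Y_j$ under $Q$ is $O(z_j^3)$.

Put $\bar S_J:=\mathbb E_QS$, $V_J:=\sum z_j^2$ and $U_J:=\sum z_j^3$. Since $q\ge3$, we have $V_J\to\infty$ and $U_J=o(V_J)$. The Berry–Esseen error is therefore $o(V_J^{-1/2})$, so

$$Q[\bar S_J<S\le\bar S_J+1]=\Omega(V_J^{-1/2}).$$

Let $r_J:=\bar S_J/\zeta_J$, so that $N^p\bar S_J=r_Jn_J^p$. By (2) and (14),

$$\ln\Pr[\mathcal T(n_J)\ge r_Jn_J^p]\ge-\zeta_Jr_J+\frac{k\rho}{q-1}V_J-\frac12\ln V_J-O(1+U_J). \tag{15}$$

*The thresholds $r_J$.* Summing the tilted means gives

$$r_J\sim\bar S_J\sim\frac{q-1}{q-2}\,kJz_J=\frac{\rho}{1-p}\,z_J^{2-q}. \tag{16}$$

Hence $r_J\to\infty$, and $\omega z_J\sim g(r_J)$ by (3). Since $\zeta_J-\zeta_{J-1}=O(z_J^q)$, we also have

$$r_J-r_{J-1}=O(z_J+r_Jz_J^q)=o(1).$$

So for each large $r$, every sufficiently late stage contains an index $J$ with $r\le r_J\le r+1$. It therefore suffices to prove the claimed bounds with $r=r_J$.

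*The case $q=3$.* Here $z_j^2=3\rho/(4kj)$. Thus $U_J=O(1)$, $r_J=\Theta(\sqrt J)$, and

$$\frac{k\rho}2V_J=\frac\gamma2\ln J+O(1)=\gamma\ln r_J+O(1).$$

As $\zeta_J\le1$, the right side of (15) is at least $-r_J+\gamma\ln r_J-\frac12\ln\ln r_J-O(1)$.

*The case $q>3$.* Here $V_J\sim\frac{q-1}{q-3}Jz_J^2$. By (16),

$$\frac{k\rho}{q-1}V_J\sim\frac{\omega z_Jr_J}{q-3}\sim\frac{r_Jg(r_J)}{q-3}.$$

By (12), $-\zeta_Jr_J=-r_J+(1+o(1))\,r_Jg(r_J)$. The remaining terms of (15) are $o(V_J)$. So the right side of (15) equals

$$-r_J+\Bigl(\frac{q-2}{q-3}+o(1)\Bigr)r_Jg(r_J),$$

and (4) finishes the proof. ∎

Theorems 4.3, 4.4 and 5.3 prove parts 2 and 3 of Theorem 2.3.

**Remark 2 (Comparison with [7]).** In Theorem 5.3, $n^p$ is the exact mean. Hence $e^r\Pr[\mathcal T(n)\ge r\,\mathbb E[\mathcal T(n)]]$ can be unbounded for a single PRR with two calls, unit tolls and an increasing mean. The obstruction applies to every proof method.

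**Remark 3 (The number of calls).** For $p<1$, the bound on $\ell$ is necessary. Let size $2$ pay $1$ and let all other tolls vanish. Let one large size $n$ make $L=\lceil rn^p\rceil$ calls of size $2$ with probability $n^p/L$, and let there be no other calls. For $r\ge1$ this PRR is $p$-bounded, and its tail at $rn^p$ tends to Markov's bound $1/r$ as $n\to\infty$.

## 6 Related Works

***General bounds for probabilistic recurrences.*** The closest earlier result is Karp's theorem [7]. Chaudhuri and Dubhashi [3] weakened the hypotheses of his bounds for a single call. Tassarotti [12] treats several calls, using functions $g$ with $\sum_ig(h_i)\le g(n)$ for every possible outcome. Wang et al. [13] and Sun et al. [11] synthesize exponential supermartingales for a given distribution of sizes. In addition, [11, Theorem 3] gives a general bound for difference-bounded recurrences with non-decreasing expected tolls.

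***Bounds for specific models.*** Stronger bounds are often available when the splitting law is known or is the same at every scale. Examples are QuickSort [9], randomized game-tree evaluation [1], additive recursive sequences [10], and Galton–Watson processes with bounded offspring [6]. Our supremum allows the law to vary arbitrarily with the size.

***Comparison with previous approaches.*** Example 2.2 already violates (K). It is also not difference-bounded in the sense of [11], since one step changes the expected total cost by order $n^p$ while the toll is $1$. Its balanced splits force the positive auxiliary functions of [12] to grow at least linearly, far above the mean. Theorem 4.1 needs none of these hypotheses and recovers Karp's exponent exactly. On the other hand, Karp's theorem has the explicit prefactor $e$, independent of the number of calls. For a particular splitting law, the methods of [11, 13] can give bounds far below our worst case.

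***Borrowed techniques.*** The induction on exponential moments follows [13]. Bounding a quantity linearly so that it can be averaged over an unknown law is in the spirit of [7, Lemma 3.1]. Inequality (9) is a variant of the HNBUE property from reliability theory [8]. The combination of tilting with a normal approximation is the classical method of Cramér and of Bahadur and Ranga Rao [2]. Proposition 5.1 is the usual geometric example.

## 7 Conclusion and Future Work

For recurrences with a fixed number of independent calls and mean at most $n^p$, Karp's bound holds up to a constant factor, without his condition, if and only if $p>1/3$. At the threshold we found the worst-case tail up to a constant factor. Below it we found the sharp first correction to the exponent.

Three questions remain. First, we have not computed the constant in Theorem 4.1, and it would be useful to know for which $p<1$ the bound $e^{1-r}$ itself holds. Second, for $p<1/3$ we have not determined $W_p(r)$ up to a constant factor. Third, our extremal recurrence changes its splitting rule abruptly with the size, and the threshold may move if the rule is required to vary slowly.
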